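\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\AU}{\mathrm{AvgUtil}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Glo}{\underline{G}}
\newcommand{\Ghi}{\overline{G}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Square-Root Response-Time Weights Are Optimal\\
for Alignment with Heterogeneous Stopping Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

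\begin{document}
\maketitle

\begin{abstract}
Response times can reveal how strongly anonymous labelers prefer one option to another. Echenique, Fallah, Huang, and Jordan showed that they recover the average preference when all labelers follow a drift-diffusion model with one shared, constant decision boundary. We determine what response times can achieve when no stopping rule is shared. Each labeler answers once and may use any nonincreasing boundary, which may depend on her preferences and on the question. Suppose that the log-odds of each labeler's choice are at most $\beta$. Choices alone then have unbounded utilitarian distortion. With response times, we prove that the optimal distortion is exactly
\[
\sqrt{\frac{\pi}{2}}\;\frac{\Phi^{-1}\big(1/(1+e^{-\beta})\big)}{\tanh(\beta/2)},
\]
which tends to $\pi/2$ as $\beta\to0$ and grows like $\sqrt{\pi\beta}$. The optimal method has no parameters: it divides each vote by the square root of its response time and runs Nash learning. The proof rests on two sharp inequalities for stopped Brownian motion. One of them says that a nonincreasing boundary is never slower, on average, than the fixed deadline with the same accuracy. We also find the exact cost of random non-decision times, and we show that the same method is optimal for every family of boundaries that is closed under a change of the time unit.
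\end{abstract}

\section{Introduction}

Language models are aligned using comparisons collected from many people who disagree. A basic question is whether the resulting policy serves these people well on average. \citet{golz2025} measure this by \emph{distortion}, the worst-case ratio between the best feasible average utility and the average utility of the learned policy. If labelers have utilities in $[0,1]$, share a Bradley--Terry temperature $\beta$, and each make one comparison, then the optimal distortion is about $\beta/2$ for large $\beta$.

\citet{echenique2026} showed that response times can remove this loss. In the drift-diffusion model (DDM), a labeler accumulates noisy evidence, with drift equal to her utility difference, until the evidence reaches a boundary. If all labelers share one constant boundary, then that boundary can be estimated from pooled data. A weight built from it turns each vote into an unbiased estimate of the drift, and the distortion drops to one.

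The shared boundary is what allows a quick answer to be read as a strong preference. Without it, a quick answer may just come from an impatient labeler. Boundaries may also fall as deliberation goes on \citep{drugowitsch2012,fudenberg2018}, and part of each recorded time is spent reading. \citet{echenique2026} show that, when boundaries differ, their boundary estimator targets the smallest one. They leave heterogeneous boundaries, random non-decision times, and the integration with alignment objectives open. How much of the benefit of response times remains when every labeler decides in her own way when to stop?

We answer this question exactly. The starting point is a matter of units: a drift has the dimension of one over the square root of time. For a choice $Z\in\{\pm1\}$ made at time $T$, this suggests the statistic $Z/\sqrt T$. We show that its expectation equals the drift times a factor that lies in an explicit interval, whatever the height and shape of a nonincreasing boundary. No other use of the data does better in the worst case. We make three contributions.

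\begin{itemize}[leftmargin=1.5em,itemsep=1pt,topsep=1pt]
\item \textbf{Sharp inequalities for all collapsing boundaries.} Consider a labeler with drift $v>0$ and any nonincreasing boundary, and write her accuracy as $\Phi(\zeta)$. We prove that $\E[T]\le\zeta^2/v^2$ and that
\[
\frac{2\Phi(\zeta)-1}{\zeta}\;\le\;\frac{\E[Z/\sqrt T]}{v}\;\le\;\sqrt{\frac\pi2}.
\]
None of these bounds can be improved (Theorems~\ref{thm:speed} and~\ref{thm:gain}).

\item \textbf{The exact optimal distortion.} Nash learning on time-weighted votes has the distortion displayed in the abstract, under any convex policy constraint. Non-decision times whose mean is at most $\rho$ times the mean decision time cost a factor $\sqrt{1+\rho}$. For every $\beta$ and $\rho$, no algorithm does better (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For $\rho=0$ and accuracy at most $90\%$, $99\%$, or $99.9\%$, the optimal distortion is about $2.0$, $3.0$, or $3.9$.

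\item \textbf{Universality of the weight.} The same algorithm is optimal for every scale-invariant family of boundaries (Theorem~\ref{thm:universal}). This gives the exact distortion for heterogeneous constant boundaries (Theorem~\ref{thm:constant}). The weight also yields a linear reward model by least squares (Theorem~\ref{thm:linear}).
\end{itemize}

Table~\ref{tab} places these results next to the earlier ones. Without a shared boundary the average preference is no longer identified, but response times reduce the distortion from infinity to order $\sqrt\beta$.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Boundaries & Data & Optimal distortion & Reference\\
\midrule
shared, constant & choices & $\sim\beta/2$ & \citet{golz2025}\\
shared, constant & choices and times & $1$ & \citet{echenique2026}\\
heterogeneous, constant & choices & $\infty$ & Remark~\ref{rem:choices}\\
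heterogeneous, constant & choices and times & $\sim\frac12\sqrt{\pi\beta}$ & Theorem~\ref{thm:constant}\\
heterogeneous, nonincreasing & choices and times & $\sim\sqrt{\pi\beta}$ & Theorems~\ref{thm:upper} and~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\caption{Distortion as $\beta\to\infty$, with one comparison per labeler and no non-decision time. The constant in the fourth row allows a labeler's boundary to vary across questions. The order $\sqrt\beta$ holds without this.}
\label{tab}
\end{table}

\subsection{Related Work}

\paragraph{Distortion of alignment.}
A pooled Bradley--Terry fit ranks alternatives by Borda score \citep{siththaranjan2024}. \citet{golz2025} show that Nash learning \citep{munos2024}, a constrained form of maximal lotteries \citep{fishburn1984}, attains the optimal choice-only distortion $\frac\beta2\coth\frac\beta2$. Later work studies other voting rules and groupwise guarantees \citep{alipour2026,brodkey2026}. We take two devices from \citet{golz2025}: turning linear bounds on pairwise margins into a guarantee for the equilibrium, and proving lower bounds by hiding one good alternative among many. Our work lies in the bounds on time-weighted margins and in hiding the alternative from the whole joint law of choice and time.

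\paragraph{Preference learning from response times.}
\citet{li2024}, \citet{sawarni2025}, and \citet{echenique2025} learn a single preference from timed choices. The closest work is \citet{echenique2026}, whose question and anonymous sampling model we adopt. \citet{alosferrer2021} and \citet{benkert2024} draw inferences from a monotone relation between time and preference strength. \citet{kaufmann2025} handle differences in speed by ranking times within strata, such as the comparisons of one annotator. We use neither strata nor identifiers.

\paragraph{Time-varying boundaries and sequential tests.}
\citet{fudenberg2018} show that decreasing boundaries make later choices less accurate, a fact we use. \citet{fudenberg2020} identify the drift and an arbitrary boundary of a single decision maker. Their drift formula also scales as an inverse square root of time, but it is nonlinear in the individual's response distribution and so does not pass to anonymous mixtures. \citet{jones2014} show that unrestricted parameter variability lets response-time models mimic one another. Among tests of a given accuracy, a constant boundary is fastest \citep{wald1948}, and \citet{doerks2026} study its advantage over a fixed sample size. Theorem~\ref{thm:speed} identifies the opposite extreme among nonincreasing boundaries. Its proof compares occupation densities, as is customary for the barriers of \citet{root1969}.

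\section{Preliminaries}\label{sec:prelim}

We write $\sigma(x)=1/(1+e^{-x})$ for the logistic function and $\Phi$ for the standard normal distribution function.

\paragraph{Drift-diffusion model.}
Under $\Prob_v$, let $W_t=B_t+vt$, where $B$ is a standard Brownian motion. For a lower semicontinuous function $b:(0,\infty)\to[0,\infty]$, the decision time and the choice are
\[
T=\inf\{t>0:|W_t|\ge b(t)\},\qquad Z=\sgn W_T.
\]
We call $b$ a \emph{boundary} if, for every $v$, $T$ is almost surely finite and $\E_v[T^{-1/2}]<\infty$. A \emph{collapsing boundary} is a nonincreasing, right-continuous function that is not identically $0$ or $\infty$. Every such function is a boundary (Lemma~\ref{lem:upper}). Examples are the constant boundaries of \citet{ratcliff1978}, linear and exponential decay, and the \emph{deadline} $\tau$, for which $b=\infty$ before time $\tau$ and $b=0$ from then on.

The recorded response time is $S=T+A$, where the non-decision time $A\ge0$ is independent of $W$.

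\paragraph{Heterogeneous labelers.}
Let $\cX$ be a set of $m$ alternatives. A labeler consists of a utility $u:\cX\to[0,\infty)$ and, for each unordered pair, a boundary and a law for $A$. She compares $x$ with $y$ using the drift $v=u(x)-u(y)$, and $Z=1$ means that she picks $x$. A \emph{population} is any distribution over labelers under which $u(x)$ and $S^{-1/2}$ are integrable for every alternative and pair. Utilities, boundaries, and non-decision times may be arbitrarily dependent across the population. We fix $\beta>0$ and $\rho\ge0$ and assume, for every labeler and pair, that
\begin{align}
\max\{\Prob_v(Z=1),\Prob_v(Z=-1)\}&\le\sigma(\beta),\tag{A1}\label{A1}\\
\E[A]&\le\rho\,\E_v[T].\tag{A2}\label{A2}
\end{align}
Condition \eqref{A1} holds in the model of \citet{golz2025} with the same $\beta$. It also holds if $|v|\le\bar v$, $b\le\bar b$, and $\beta=2\bar b\bar v$. Unless stated otherwise, all boundaries are collapsing.

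\paragraph{Alignment and distortion.}
The data are $(x_i,y_i,z_i,s_i)_{i=1}^n$. Each observation comes from a fresh labeler, and the pair is drawn independently from a distribution $\nu$ on unordered pairs with smallest mass $\nu_{\min}>0$. An algorithm $\cA$ knows $\nu$ and returns a policy in a given compact convex set $\cK\subseteq\Delta(\cX)$, such as a KL ball around a reference policy. Let $\AU(x)=\E[u(x)]$, extended linearly to policies, and let $\AU_n(\cA)$ be the expected average utility of the output. The distortion is
\[
\dist(\cA)=\sup\;\limsup_{n\to\infty}\frac{\max_{\kappa\in\cK}\AU(\kappa)}{\AU_n(\cA)},
\]
where the supremum is over all $m$, $\nu$, $\cK$, and populations with a positive numerator.

\paragraph{Roadmap.}
Section~\ref{sec:drift} studies one labeler. Section~\ref{sec:distortion} derives the optimal distortion, and Section~\ref{sec:linear} treats linear preferences. Full proofs are in Appendix~\ref{app:proofs}. Appendix~\ref{app:more} considers other weights and growing boundaries.

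\section{Estimating the Drift without Knowing the Boundary}\label{sec:drift}

For $v>0$, define the \emph{gain} of a labeler as
\[
G=\frac1v\,\E_v\!\left[\frac{Z}{\sqrt S}\right].
\]
By symmetry, drift $-v$ has the same gain. The gain is the weight that her utility difference receives when votes are divided by the square root of time. We want to bound it from both sides.

\subsection{Deadlines are the slowest collapsing boundaries}

The gain is small if a labeler is slow relative to the strength of her preference. Our first result shows that such a labeler must be very accurate.

\begin{theorem}[Speed--accuracy inequality]\label{thm:speed}
Let $b$ be a collapsing boundary, let $v>0$, and define $\zeta$ by $\Prob_v(Z=1)=\Phi(\zeta)$. Then
\[
\E_v[T]\le\zeta^2/v^2,
\]
with equality for deadlines.
\end{theorem}

\noindent\textit{Proof sketch:}
Let $\Gamma$ be the occupation density of driftless Brownian motion before time $T$, discounted at rate $v^2/2$. Then $\E_v[Z]=v\Gamma(0)$ and $\E_v[T]=\int e^{vx}\Gamma(x)\,dx$. Let $\Gamma^*$ be the same density for the equally accurate deadline $\tau=\zeta^2/v^2$, so that $\Gamma^*(0)=\Gamma(0)$. The difference $\Gamma^*-\Gamma$ is the occupation lost before $\tau$ minus the occupation gained after $\tau$. On $|x|<b(\tau)$, the first term is smallest at zero and the second is largest at zero. Outside this interval, the second term vanishes. Hence $\Gamma\le\Gamma^*$. See Appendix~\ref{app:speed}. \qed

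\subsection{Sharp bounds on the gain}

Let $\ell(\zeta)=(2\Phi(\zeta)-1)/\zeta$. By concavity of $\Phi$ on $(0,\infty)$, this function decreases from $\sqrt{2/\pi}$ to $0$.

\begin{theorem}[Bounds on the gain]\label{thm:gain}
In the setting of Theorem~\ref{thm:speed}, assume \eqref{A2}. Then
\[
\frac{\ell(\zeta)}{\sqrt{1+\rho}}\;\le\;G\;\le\;\sqrt{\frac\pi2}.
\]
The lower bound is attained by a deadline $\tau$ with $A=\rho\tau$. The upper bound is approached by a constant boundary with $A=0$ as $v\downarrow0$.
\end{theorem}

\noindent\textit{Proof sketch:}
Fast choices are more accurate, so $\E[Z/\sqrt S]\ge\E[Z]\,\E[S^{-1/2}]$. Jensen's inequality and Theorem~\ref{thm:speed} then give the lower bound. For the upper bound, Tanaka's formula and Anderson's inequality show that the gain is at most its value at zero drift, which is $\E_0[|W_T|/\sqrt T]$. For a collapsing boundary, $|W_T|/\sqrt T$ is stochastically smaller than $\max_{t\le1}|B_t|$, whose mean is $\sqrt{\pi/2}$. See Appendix~\ref{app:gain}. \qed

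\medskip
Under \eqref{A1} we have $\zeta\le\zeta_\beta:=\Phi^{-1}(\sigma(\beta))$. All gains therefore lie between $\Glo=\ell(\zeta_\beta)/\sqrt{1+\rho}$ and $\Ghi=\sqrt{\pi/2}$. The ratio of these bounds is
\begin{equation}\label{eq:D}
D(\beta,\rho)=\sqrt{\frac{\pi(1+\rho)}{2}}\;\frac{\Phi^{-1}(\sigma(\beta))}{\tanh(\beta/2)}.
\end{equation}
It tends to $\frac\pi2\sqrt{1+\rho}$ as $\beta\to0$, and it is asymptotic to $\sqrt{\pi(1+\rho)\beta}$ as $\beta\to\infty$.

\section{The Optimal Distortion of Alignment with Response Times}\label{sec:distortion}

\subsection{Time-weighted Nash learning}

For $x\neq y$, define the time-weighted margin
\[
\widehat M_n(x,y)=\frac{1}{n\,\nu(\{x,y\})}\Bigg(\sum_{i:(x_i,y_i)=(x,y)}\frac{z_i}{\sqrt{s_i}}\;-\sum_{i:(x_i,y_i)=(y,x)}\frac{z_i}{\sqrt{s_i}}\Bigg),
\]
and set $\widehat M_n(x,x)=0$. The algorithm $\cA^\star$ returns
\[
\widehat\kappa_n\in\arg\max_{\kappa\in\cK}\;\min_{\kappa'\in\cK}\;\kappa^\top\widehat M_n\kappa'.
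\]
It uses no information about $\beta$, $\rho$, or the boundaries.

\begin{theorem}[Upper bound]\label{thm:upper}
We have $\dist(\cA^\star)\le D(\beta,\rho)$. If $\E[1/S]\le\Lambda$ for every pair, then for all $n$,
\[
\AU_n(\cA^\star)\;\ge\;\frac{\max_{\kappa\in\cK}\AU(\kappa)}{D(\beta,\rho)}-\sqrt{\frac{2m\Lambda}{\pi n\nu_{\min}}}.
\]
\end{theorem}

\noindent\textit{Proof sketch:}
By Theorem~\ref{thm:gain}, the expected margin of $x$ over $y$ is at most $\Ghi\,\AU(x)-\Glo\,\AU(y)$. An equilibrium has a nonnegative margin over the optimal policy. See Appendix~\ref{app:upper}. \qed

\subsection{A matching lower bound}

The algorithm $\cA^\star$ keeps one number per pair. An algorithm could instead try to separate preferences from boundaries using the full distribution of times. In the worst case this does not help.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $\beta>0$ and $\rho\ge0$, every algorithm has distortion at least $D(\beta,\rho)$. This holds even if utilities lie in $[0,1]$ and each labeler uses one boundary and one deterministic non-decision time on all pairs.
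\end{theorem}

\noindent\textit{Proof sketch:}
Most labelers use a constant boundary and weakly oppose a special alternative $a$. A few strongly favor $a$ and answer at personal deadlines. We choose the distribution of deadlines so that the votes of the two groups cancel at every response time. The data on every pair are then a fair coin and an independent time with a fixed law, so $a$ cannot be found. The two groups sit at opposite ends of Theorem~\ref{thm:gain}, which makes $a$ better than the other alternatives by a factor close to $D(\beta,\rho)$. See Appendix~\ref{app:lower}. \qed

\begin{remark}[Choices alone]\label{rem:choices}
Without response times the distortion is infinite for every $\beta$. Let half of the labelers have boundary $\beta/2$, utility $1$ for $a$, and utility $0$ elsewhere. Let the others have boundary $\beta/(2\varepsilon)$, utility $0$ for $a$, and utility $\varepsilon$ elsewhere. Every choice is a fair coin, yet $a$ is better than the rest by a factor $1/\varepsilon$. The proof of Lemma~\ref{lem:hide} applies with the times omitted.
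\end{remark}

\subsection{Other families of boundaries}

One might expect that knowing the shape of the boundaries would call for a different method. It does not, as long as their time scale is unknown. For $c>0$, let $b^{(c)}(t)=\sqrt c\,b(t/c)$. By Brownian scaling, passing from $(v,b)$ to $(v/\sqrt c,b^{(c)})$ turns $(Z,T)$ into $(Z,cT)$. A family $\cB$ of boundaries is \emph{scale-invariant} if $b\in\cB$ implies $b^{(c)}\in\cB$ for all $c>0$. In this subsection there is no non-decision time.

\begin{theorem}[Universal optimality]\label{thm:universal}
Let labelers use boundaries from a nonempty scale-invariant family $\cB$, not necessarily collapsing. Let $\Glo_\cB$ and $\Ghi_\cB$ be the infimum and supremum of the gain over all $v>0$ and $b\in\cB$ satisfying \eqref{A1}. Then
\[
\inf_\cA\dist(\cA)=\dist(\cA^\star)=\Ghi_\cB/\Glo_\cB\in[1,\infty].
\]
\end{theorem}

\noindent\textit{Proof sketch:}
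Take two drift--boundary pairs and give them opposite preferences. Draw the time scale of each from the measure $\E[Z;T\in dt]$ of the other. Because multiplication commutes, their votes cancel at every response time. Their total utilities are in inverse ratio to their gains. See Appendix~\ref{app:universal}. \qed

\medskip
For a constant boundary $b$, the gain depends only on $x=bv$ and equals
\begin{equation}\label{eq:g}
g(x)=\sqrt{\frac2\pi}\;\frac{\sinh x}{x}\int_0^\infty\frac{ds}{\cosh\sqrt{x^2+s^2}}.
\end{equation}

\begin{theorem}[Constant boundaries]\label{thm:constant}
For heterogeneous constant boundaries, the optimal distortion is exactly
\[
\frac{\sqrt{\pi/2}}{g(\beta/2)},
\]
which tends to $1$ as $\beta\to0$ and is asymptotic to $\frac12\sqrt{\pi\beta}$ as $\beta\to\infty$. If each labeler must use the same constant boundary on all pairs, the optimal distortion is still $\Theta(\sqrt\beta)$ as $\beta\to\infty$.
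\end{theorem}

\noindent\textit{Proof sketch:}
We show that $g$ is decreasing and apply Theorem~\ref{thm:universal}. With one boundary per labeler, strong supporters of $a$ would reveal it by answering faster whenever it appears. We add a third group that answers more slowly when $a$ appears, by exactly the offsetting amount. See Appendix~\ref{app:constant}. \qed

\section{A Reward Model for Heterogeneous Linear Preferences}\label{sec:linear}

Now let $u_i(x)=\phi(x)^\top\theta_i$ for a known feature map $\phi:\cX\to\R^d$ on a possibly infinite set $\cX$, and put $\psi_i=\phi(x_i)-\phi(y_i)$. As in \citet{echenique2026}, we regress a pseudo-outcome on $\psi_i$. Ours needs no boundary estimate:
\[
\widehat\theta_n=\Big(\sum_{i=1}^n\psi_i\psi_i^\top\Big)^{-1}\sum_{i=1}^n\psi_i\,\frac{z_i}{\sqrt{s_i}}.
\]

\begin{theorem}\label{thm:linear}
Suppose that each labeler has one collapsing boundary and one non-decision-time law, and that \eqref{A1} and \eqref{A2} hold for almost every $\psi$. Let $\psi$ be independent of the labeler, with $Q=\E[\psi\psi^\top]$ positive definite and $Q^{-1/2}\psi$ rotation invariant. Assume that $\|\theta\|$ and $\|\psi\|S^{-1/2}$ are integrable. Then, almost surely,
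\[
\widehat\theta_n\to\theta_\infty=\E[\omega\theta],
\]
where $\omega\in[\Glo,\Ghi]$ depends only on the labeler. If utilities are nonnegative, every maximizer of $\phi(x)^\top\theta_\infty$ has average utility at least $\sup_x\AU(x)/D(\beta,\rho)$.
\end{theorem}

The learned reward is thus a weighted utilitarian welfare function, in which no labeler counts more than $D(\beta,\rho)$ times as much as another. The proof, in Appendix~\ref{app:linear}, uses a standard argument for regression with elliptical covariates \citep{liduan1989}.

\section{Conclusion}

When anonymous labelers use arbitrary collapsing boundaries, one timed comparison per labeler yields distortion exactly $D(\beta,\rho)$. The optimal method is Nash learning with each vote divided by the square root of its response time.

\paragraph{Limitations and future work.}
As in \citet{echenique2026}, evidence starts at zero and has unit variance, so each labeler's utility is measured in units of her own evidence noise. We assume that labelers do not manipulate their response times, and we have not evaluated the method on data. Our lower bounds concern one comparison per labeler and unrestricted utilities, and we do not claim that Theorem~\ref{thm:linear} is optimal. The instances for Theorems~\ref{thm:universal} and~\ref{thm:constant}, unlike those for Theorem~\ref{thm:lower}, have integrable but unbounded utilities. We have not determined the exact constant in the last claim of Theorem~\ref{thm:constant}, or the distortion when constant boundaries lie in a known compact interval.

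\appendix

\section{Omitted Proofs}\label{app:proofs}

\subsection{Facts about the stopped process}

Let $b$ be a boundary, and let $\varphi_t$ be the $\mathcal N(0,t)$ density. Lower semicontinuity gives $|W_T|\ge b(T)$. If $b$ has left limits, then also $|W_T|\le b(T-)$. The event $W_T=0$ forces $T$ to equal the first zero of $b$, which is deterministic, so this event has probability zero.

For $v>0$ put $f_v(x)=\sinh(v|x|)/v$, and put $f_0(x)=|x|$. Let $Y^v_t=e^{-v^2t/2}f_v(W_t)$. By Girsanov's theorem, $\Prob_v$ has density $e^{vW_T-v^2T/2}$ with respect to $\Prob_0$ on $\mathcal F_T$. Under $\Prob_0$, reflecting the path flips $Z$ and preserves $(T,|W_T|)$. Hence, for $v>0$ and $h\ge0$ with $\E_v[h(T)]<\infty$,
\begin{equation}\label{eq:tilt}
\E_v[Zh(T)]=\E_v\big[\tanh(v|W_T|)\,h(T)\big]=v\,\E_0\big[Y^v_T\,h(T)\big].
\end{equation}
This also applies to $T\wedge t$, which is the decision time of the boundary obtained by setting $b$ to zero from time $t$ on.

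Let $\mu_x$ be the law of $T$ for the constant boundary $1$ and drift $x$. In this case the Girsanov density shows that $Z$ is independent of $T$, that $\E[Z]=\tanh x$, and that
\begin{equation}\label{eq:mu}
\mu_x(dt)=\cosh(x)\,e^{-x^2t/2}\mu_0(dt),\qquad
\int e^{-s^2t/2}\mu_x(dt)=\frac{\cosh x}{\cosh\sqrt{x^2+s^2}}.
\end{equation}

Finally, let $q_t(x)$ be the probability that a Brownian bridge from $0$ to $x$ of length $t$ satisfies $|W_s|<b(s)$ for all $s\in(0,t)$. Then $p_t=\varphi_tq_t$ is the $\Prob_0$-density of $W_t$ on the event $\{T\ge t\}$.

\begin{lemma}\label{lem:killed}
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item The functions $q_t$ and $p_t$ are even and nonincreasing in $|x|$.
\item For all $x$, $\varphi_t(x)-p_t(x)=\E_0[\varphi_{t-T}(x-W_T);\,T<t]$.
\item For $v\ge0$, $0\le\varepsilon<t$, and nonnegative $h\in C^1[\varepsilon,t]$,
\[
\E_0\big[h(T\wedge t)Y^v_{T\wedge t}-h(\varepsilon)Y^v_\varepsilon;\,T>\varepsilon\big]
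=\int_\varepsilon^te^{-v^2s/2}\Big\{h(s)p_s(0)+h'(s)\int f_vp_s\,dx\Big\}\,ds.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Anderson's inequality states that, if $\xi$ is a centered Gaussian element of a separable Banach space, $K$ is a symmetric convex Borel set, and $e$ is a vector, then $\Prob(\xi+xe\in K)$ is even and nonincreasing in $|x|$ \citep{anderson1955,bogachev1998}. Apply it in $C[0,t]$ to the bridge from $0$ to $0$, with $e(s)=s/t$ and $K=\{\xi:|\xi_s|<b(s)\text{ on }(0,t)\}$.

(ii) For $s<t$, the bridge has density $\varphi_{t-s}(x-W_s)/\varphi_t(x)$ with respect to $\Prob_0$ on $\mathcal F_s$. This density is a bounded martingale up to time $s$. By optional stopping, the bridge probability of $\{T\le s\}$ is $\E_0[\varphi_{t-T}(x-W_T);T\le s]/\varphi_t(x)$. Let $s\uparrow t$.

(iii) As a distribution, $f_v''=v^2f_v+2\delta_0$. The It\^o--Tanaka formula gives
\[
dY^v_s=e^{-v^2s/2}\big(f_v'(W_s)\,dW_s+dL_s\big),
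\]
where $L$ is the local time at zero. Since $|f_v'(x)|\le\cosh(vx)$, the stochastic integral is a square-integrable $\Prob_0$-martingale on bounded intervals. Apply the product rule to $h(s)Y^v_s$ between $\varepsilon$ and $T\wedge t$, and take expectations. For the local-time term we use the following formula of \citet{fpy1993}. If $H\ge0$ is predictable, then
\[
\E_0\int_0^\infty H_s\,dL_s=\int_0^\infty\E^{s}_{0\to0}[H_s]\,\varphi_s(0)\,ds,
\]
where $\E^s_{0\to0}$ refers to the bridge of length $s$ from $0$ to $0$. Take $H_s=h(s)e^{-v^2s/2}\mathbf 1\{\varepsilon<s\le T\wedge t\}$.
\end{proof}

Taking $h=1$ and $\varepsilon=0$ in (iii) and using \eqref{eq:tilt}, we obtain
\begin{equation}\label{eq:accuracy}
\E_v[\sgn W_{T\wedge t}]=v\int_0^te^{-v^2s/2}p_s(0)\,ds.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:speed}}\label{app:speed}

By \eqref{eq:tilt}, $0<\E_v[Z]<1$, so $0<\zeta<\infty$. Let $\tau=\zeta^2/v^2$. The deadline $\tau$ has accuracy $\Phi(v\sqrt\tau)=\Phi(\zeta)$, which proves the equality claim.

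\paragraph{Step 1: Occupation densities.}
Define
\[
\Gamma(x)=\int_0^\infty e^{-v^2t/2}p_t(x)\,dt,\qquad
\Gamma^*(x)=\int_0^\tau e^{-v^2t/2}\varphi_t(x)\,dt.
\]
Letting $t\to\infty$ in \eqref{eq:accuracy} gives $\E_v[Z]=v\Gamma(0)$. The same identity for the deadline shows that $\Gamma^*(0)=\Gamma(0)$. Since $\Prob_v(T\ge t)=\int e^{vx-v^2t/2}p_t(x)\,dx$, we also have
\[
\E_v[T]=\int e^{vx}\Gamma(x)\,dx,\qquad \tau=\int e^{vx}\Gamma^*(x)\,dx.
\]
It therefore suffices to show that $\Gamma\le\Gamma^*$ almost everywhere. Write $\Gamma^*-\Gamma=I-J$, where
\[
I(x)=\int_0^\tau e^{-v^2t/2}\big(\varphi_t(x)-p_t(x)\big)\,dt,\qquad
J(x)=\int_\tau^\infty e^{-v^2t/2}p_t(x)\,dt.
\]
Both functions are finite, even, and nonnegative, and $I(0)=J(0)$.

\paragraph{Step 2: The region $|x|>b(\tau)$.}
For $t>\tau$ we have $b(t-)\le b(\tau)<|x|$. A bridge ending at $x$ therefore crosses the boundary before time $t$, so $p_t(x)=0$. Thus $J(x)=0\le I(x)$.

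\paragraph{Step 3: The region $|x|<b(\tau)$.}
Let $k_s(y)=\int_0^se^{-v^2t/2}\varphi_t(y)\,dt$. By Lemma~\ref{lem:killed}(ii),
\[
I(x)=\E_0\big[e^{-v^2T/2}\,k_{\tau-T}(x-W_T);\,T<\tau\big].
\]
For $y\ne0$, the heat equation and an integration by parts give
\[
k_s''(y)=2e^{-v^2s/2}\varphi_s(y)+v^2k_s(y)>0.
\]
So $k_s$ is convex on each open half-line. On $\{T<\tau\}$ we have $|W_T|\ge b(T)\ge b(\tau)>|x|$, so $x-W_T$ and $-x-W_T$ lie on the same half-line. Hence
\[
I(x)=\tfrac12\big(I(x)+I(-x)\big)\ge I(0).
\]
By Lemma~\ref{lem:killed}(i), $J(x)\le J(0)$. Therefore $I(x)-J(x)\ge I(0)-J(0)=0$. \qed

\subsection{Proof of Theorem~\ref{thm:gain}}\label{app:gain}

We prove the upper bound for a larger family, which we use again in Appendix~\ref{app:growing}. For $0\le\gamma<\frac12$, let $\cB_\gamma$ consist of the functions $t^\gamma c(t)$ with $c$ collapsing. Put
\[
H_\gamma=\sup_{0<s\le1}s^{-\gamma}|B_s|,\qquad C_\gamma=\E[H_\gamma].
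\]
The variable $H_\gamma$ is an almost surely finite supremum of centered Gaussian variables of variance at most one. The Borell--TIS inequality \citep[Theorem~2.1.1]{adler2007} gives $C_\gamma<\infty$ and
\begin{equation}\label{eq:tis}
\Prob(H_\gamma\ge C_\gamma+y)\le e^{-y^2/2}\qquad(y\ge0).
\end{equation}

\begin{lemma}\label{lem:upper}
Every $b\in\cB_\gamma$ is a boundary and satisfies $\E_v[Z/\sqrt T]/v\le C_\gamma$ for all $v>0$. For $b(t)=t^\gamma$, the left side tends to $C_\gamma$ as $v\downarrow0$. Moreover, $C_0=\int t^{-1/2}\mu_0(dt)=\sqrt{\pi/2}$.
\end{lemma}

\begin{proof}
Write $b(t)=t^\gamma c(t)$ and $\delta=\frac12-\gamma$. The function $c$ is bounded for large $t$, so $T<\infty$ by the law of the iterated logarithm. For small $t$ we have $c(t)\ge c_1>0$, so Brownian scaling gives $\Prob_v(T\le t)\le\Prob(H_\gamma\ge c_1t^{-\delta}-|v|\sqrt t)$. By \eqref{eq:tis}, $\E_v[T^{-1/2}]<\infty$.

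\emph{Step 1: Reduction to zero drift.}
For $v\ge0$, let $G_v(t)=\E_0[Y^v_{T\wedge t}/\sqrt{T\wedge t}]$. With $h(s)=s^{-1/2}$, the integrand in Lemma~\ref{lem:killed}(iii) is
\[
\Delta_v(s)=\frac{e^{-v^2s/2}}{\sqrt s}\Big\{p_s(0)-\frac1{2s}\int f_vp_s\,dx\Big\}.
\]
By Lemma~\ref{lem:killed}(i),
\[
\int|x|\,p_s(x)\,dx\le q_s(0)\int|x|\,\varphi_s(x)\,dx=2s\,p_s(0),
\]
so $\Delta_0\ge0$. Since $f_v\ge f_0$, it follows that $\Delta_v(s)\le e^{-v^2s/2}\Delta_0(s)\le\Delta_0(s)$.

As $\varepsilon\downarrow0$, the variable $Y^v_\varepsilon/\sqrt\varepsilon$ stays bounded in $L^2$, its mean tends to $\sqrt{2/\pi}$, and $\Prob_0(T>\varepsilon)\to1$. Letting $\varepsilon\downarrow0$ in Lemma~\ref{lem:killed}(iii) thus gives
\[
G_v(t)=\sqrt{2/\pi}+\lim_{\varepsilon\downarrow0}\int_\varepsilon^t\Delta_v(s)\,ds\le G_0(t).
\]

\emph{Step 2: The normalized evidence at zero drift.}
Let $U=|W_T|/\sqrt T$. For $r>0$, let $t_r=\inf\{t:b(t)\le r\sqrt t\}$, which lies in $(0,\infty)$. Monotonicity and right-continuity of $c$ give
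\[
c(t)\ge rt_r^\delta\quad\text{for }t<t_r,\qquad c(t)\le rt_r^\delta\quad\text{for }t\ge t_r.
\]
Suppose that $U>r$. If $T>t_r$, then $|W_T|\le b(T-)\le rt_r^\delta T^\gamma<r\sqrt T$, a contradiction. If $T<t_r$, then $T^{-\gamma}|W_T|\ge c(T)\ge rt_r^\delta$. If $T=t_r$, then $T^{-\gamma}|W_T|\ge rt_r^\delta$ directly from $U>r$. Hence
\[
\Prob_0(U>r)\le\Prob_0\Big(\sup_{0<s\le t_r}s^{-\gamma}|W_s|\ge rt_r^\delta\Big)=\Prob(H_\gamma\ge r),
\]
and so $\E_0[U]\le C_\gamma$. Setting $b$ to zero from time $t$ on keeps it in $\cB_\gamma$, so $G_0(t)\le C_\gamma$ for every $t$. By \eqref{eq:tilt} and Step~1,
\[
\frac1v\,\E_v[Z/\sqrt T]=\lim_{t\to\infty}\E_0\big[Y^v_T/\sqrt T;\,T\le t\big]\le\sup_tG_v(t)\le C_\gamma.
\]

\emph{Step 3: Sharpness.}
For $b(t)=t^\gamma$ we have $U=T^{-\delta}$ and $\Prob_0(T\le t)=\Prob(H_\gamma\ge t^{-\delta})$. Thus $U$ has the law of $H_\gamma$. Since $Y^v_T/\sqrt T\to U$ as $v\downarrow0$, Fatou's lemma gives the claimed limit. For $\gamma=0$, the identity $t^{-1/2}=\sqrt{2/\pi}\int_0^\infty e^{-s^2t/2}ds$ and \eqref{eq:mu} give
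\[
C_0=\int t^{-1/2}\mu_0(dt)=\sqrt{\frac2\pi}\int_0^\infty\frac{ds}{\cosh s}=\sqrt{\frac\pi2}.\qedhere
\]
\end{proof}

We now prove the theorem. Let $h(t)=\E[(t+A)^{-1/2}]$. By independence and \eqref{eq:tilt},
\[
vG=\E_v\big[\tanh(v|W_T|)\,h(T)\big].
\]
Since $h(t)\le t^{-1/2}$, Lemma~\ref{lem:upper} with $\gamma=0$ gives the upper bound and its sharpness.

For the lower bound, take an independent copy $(T',W'_{T'})$ of $(T,W_T)$. If $T<T'$, then $|W_T|\ge b(T)\ge b(T'-)\ge|W'_{T'}|$. Since $h$ is nonincreasing, we always have
\[
\big(\tanh(v|W_T|)-\tanh(v|W'_{T'}|)\big)\big(h(T)-h(T')\big)\ge0.
\]
Take expectations, and then apply Jensen's inequality, \eqref{A2}, and Theorem~\ref{thm:speed}:
\[
vG\ge\E_v[Z]\,\E_v[S^{-1/2}]\ge\frac{2\Phi(\zeta)-1}{\sqrt{(1+\rho)\E_v[T]}}\ge\frac{v\,\ell(\zeta)}{\sqrt{1+\rho}}.
\]
For a deadline with $A=\rho\tau$, all three inequalities are equalities. \qed

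\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $M=\E[\widehat M_n]$. For $x\neq y$, conditioning on the labeler gives $M(x,y)=\E[G\,(u(x)-u(y))]$ with $G\in[\Glo,\Ghi]$, where we set $G=\Ghi$ if the drift is zero. Utilities are nonnegative, so for all $x$ and $y$,
\begin{equation}\label{eq:linearize}
M(x,y)\le\Ghi\,\AU(x)-\Glo\,\AU(y).
\end{equation}
The matrix $\widehat M_n$ is antisymmetric, so by the minimax theorem the game has value zero. Thus $\widehat\kappa_n^\top\widehat M_n\kappa^*\ge0$ for an optimal policy $\kappa^*\in\cK$. Averaging \eqref{eq:linearize} over $x\sim\widehat\kappa_n$ and $y\sim\kappa^*$ gives
\[
\Ghi\,\AU(\widehat\kappa_n)\ge\Glo\,\AU(\kappa^*)-\big\|(\widehat M_n-M)\kappa^*\big\|_\infty.
\]
The last term tends to zero in $L^1$ by the law of large numbers. Hence $\dist(\cA^\star)\le\Ghi/\Glo=D(\beta,\rho)$.

Now suppose that $\E[1/S]\le\Lambda$. Coordinate $x$ of $\widehat M_n\kappa^*$ is an average of $n$ independent variables with second moment at most $\sum_{y\ne x}\kappa^*(y)^2\Lambda/\nu(\{x,y\})\le\Lambda/\nu_{\min}$. Bounding the maximum norm by the Euclidean norm, the last term has mean at most $\sqrt{m\Lambda/(n\nu_{\min})}$. Dividing by $\Ghi$ completes the proof. \qed

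\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Say that a population \emph{hides $a$ with ratio $R$} if it satisfies three conditions:
\begin{enumerate}[label=(H\arabic*),itemsep=1pt]
\item on every pair, the signed measure $\E[Z;S\in ds]$ is zero;
\item the law of $S$ is the same on all pairs;
\item $\AU(a)>0$, and $\AU(a)\ge R\cdot\AU(y)$ for all $y\ne a$.
\end{enumerate}

\begin{lemma}\label{lem:hide}
Consider a class of populations that is closed under relabeling the alternatives. If for every $m$ it contains a population that hides an alternative with ratio $R$, then every algorithm has distortion at least $R$ on this class.
\end{lemma}

\begin{proof}
Take $\cK=\Delta(\cX)$. By (H1) and (H2), each answer is a fair coin together with an independent time whose law does not depend on the pair. Relabeling the population therefore leaves the law of the data unchanged. For each $n$, some alternative receives expected probability at most $1/m$, and one alternative does so for infinitely many $n$. Relabel so that this alternative is the hidden one. Along these $n$, we have $\AU_n(\cA)\le(1/m+1/R)\,\AU(a)$. Let $m\to\infty$.
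\end{proof}

In all constructions below we describe a population by a finite measure, to be normalized at the end. The alternatives other than $a$ are exchangeable, so (H1) holds automatically on pairs that do not contain $a$.

Fix $0<\varepsilon\le\beta/2$ and $s_0>0$, and define
\[
v(s)=\zeta_\beta\sqrt{\frac{1+\rho}{\max\{s,s_0\}}},\qquad
\alpha(s)=2\Phi\big(\zeta_\beta\min\{1,\sqrt{s/s_0}\}\big)-1.
\]
The population has two groups.
\begin{itemize}[leftmargin=1.5em,itemsep=1pt]
\item \emph{Opponents} have total mass $1$, constant boundary $1$, and $A=0$. Their utilities are $u(a)=0$ and $u(y)=\varepsilon\xi_y$, where the $\xi_y$ are independent fair bits.
\item \emph{Supporters} are indexed by $s>0$ and have measure $\frac{\tanh\varepsilon}{2\alpha(s)}\,\mu_\varepsilon(ds)$. Supporter $s$ uses the deadline $s/(1+\rho)$ and has $A=\rho s/(1+\rho)$. Her utilities are $u(a)=v(s)$ and $u(y)=0$.
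\end{itemize}
By concavity, $\alpha(s)\ge\tanh(\beta/2)\min\{1,\sqrt{s/s_0}\}$. Since $\mu_\varepsilon$ has all negative moments, the supporters have finite mass and $S^{-1/2}$ is integrable. Both groups satisfy \eqref{A1} and \eqref{A2}.

On a pair $(a,y)$, the opponents contribute $-\frac12\tanh(\varepsilon)\,\mu_\varepsilon(ds)$ to $\E[Z;S\in ds]$. Supporter $s$ has $S=s$ and $\E[Z]=\alpha(s)$, so the supporters contribute the opposite amount. This proves (H1). On every pair, an opponent's drift has absolute value $0$ or $\varepsilon$ with equal probability, and a supporter's time does not depend on the pair. This proves (H2).

For $s\ge s_0$ we have $v(s)/\alpha(s)=1/(\Glo\sqrt s)$. Therefore
\[
\frac{\AU(a)}{\AU(y)}=\frac{\tanh\varepsilon}{\varepsilon}\int\frac{v(s)}{\alpha(s)}\,\mu_\varepsilon(ds)
\ge\frac{\tanh\varepsilon}{\varepsilon\,\Glo}\int_{s_0}^\infty s^{-1/2}\mu_\varepsilon(ds).
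\]
As $\varepsilon,s_0\downarrow0$, the right side tends to $\sqrt{\pi/2}/\Glo=D(\beta,\rho)$, by \eqref{eq:mu} and Lemma~\ref{lem:upper}.

For fixed $\varepsilon$ and $s_0$ the utilities are bounded. Replacing $(u,b,A)$ by $(u/\sqrt c,b^{(c)},cA)$ with $c$ large puts them in $[0,1]$ and preserves all other properties. Lemma~\ref{lem:hide} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:universal}}\label{app:universal}

The argument of Appendix~\ref{app:upper} uses only the range of the gain, so $\dist(\cA^\star)\le\Ghi_\cB/\Glo_\cB$.

For finite measures on $(0,\infty)$, let $\lambda\star\lambda'$ be the image of $\lambda\otimes\lambda'$ under multiplication, and let $\br\lambda=\int t^{-1/2}\lambda(dt)$. The operation $\star$ is commutative and associative, and $\br{\lambda\star\lambda'}=\br\lambda\br{\lambda'}$.

For $j=1,2$, take $v_j>0$ and $b_j\in\cB$ satisfying \eqref{A1}, with gain $G_j$. Under $(v_j,b_j)$, let $e_j$ be the law of $T$ and let $o_j(dt)=\E[Z;T\in dt]$. By \eqref{eq:tilt}, $o_j$ is a nonzero positive measure, and $\br{o_j}=v_jG_j$. Let $e_0$ be the law of $T$ under $(0,b_1)$. We form two groups, each indexed by a time scale $c$.
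\begin{itemize}[leftmargin=1.5em,itemsep=1pt]
\item Group 1 has measure $(e_0\star o_2)(dc)$ and utilities $u(a)=v_1/\sqrt c$ and $u(y)=0$. It uses $b_1^{(c)}$ on pairs containing $a$.
\item Group 2 has measure $(e_0\star o_1)(dc)$ and utilities $u(a)=0$ and $u(y)=v_2/\sqrt c$. It uses $b_2^{(c)}$ on pairs containing $a$.
\end{itemize}
On a pair $(a,y)$, the measure $\E[Z;S\in ds]$ is $e_0\star o_2\star o_1-e_0\star o_1\star o_2=0$, which gives (H1). The law of $S$ on this pair is $e_0\star\lambda$, where $\lambda$ is the normalization of $o_2\star e_1+o_1\star e_2$.

On pairs without $a$, all drifts are zero. There, let each labeler use $b_1^{(c')}$ with an independent $c'\sim\lambda$. The law of $S$ is again $e_0\star\lambda$, which gives (H2). Scaling preserves \eqref{A1}, and the integrability conditions hold because all brackets are finite. Finally,
\[
\frac{\AU(a)}{\AU(y)}=\frac{v_1\br{e_0}\br{o_2}}{v_2\br{e_0}\br{o_1}}=\frac{G_2}{G_1}.
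\]
Apply Lemma~\ref{lem:hide} and take the supremum over the two drift--boundary pairs. \qed

\begin{remark}[Bounded continuous boundaries]
The value $D(\beta,0)$ does not depend on allowing infinite boundaries. The bounded continuous collapsing boundaries form a scale-invariant family. It contains the constants and the functions $\min\{j,j^2(\tau-t)_+\}$. As $j\to\infty$, the decision times of the latter increase to $\tau$, so their gains and accuracies converge to those of the deadline by dominated convergence. By Theorem~\ref{thm:universal}, this family also has optimal distortion $D(\beta,0)$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:constant}}\label{app:constant}

\paragraph{Step 1: The gain is decreasing.}
By scaling and the independence of $Z$ and $T$, the gain is $\br{\mu_x}\tanh(x)/x$ with $x=bv$. Integrating the second identity in \eqref{eq:mu} over $s$ gives \eqref{eq:g}.

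Define $F$ on $(0,\infty)$ by $F(\log\cosh y)=y^2$. At the point $\log\cosh y$ we have $F'=2y\coth y$, which increases in $y$, so $F$ is convex. At the same point, the expansion $y\coth y=1+\sum_{j\ge1}2y^2/(y^2+\pi^2j^2)$ gives
\[
(\log F')'=\frac1y\,\frac{d}{dy}(y\coth y)=\sum_{j\ge1}\frac{4\pi^2j^2}{(y^2+\pi^2j^2)^2}.
\]
This decreases in $y$, so $F'$ is log-concave. Put $L=\log\cosh x$ and substitute $x^2+s^2=F(L+l)$ in \eqref{eq:g}:
\[
g(x)=\sqrt{\frac2\pi}\int_0^\infty\frac{F'(L+l)}{F'(L)}\cdot\frac{e^{-l}}{\sqrt{F(L+l)-F(L)}}\,dl.
\]
Both factors of the integrand decrease in $L$, so $g$ is decreasing. Condition \eqref{A1} reads $x\le\beta/2$, and $g(0+)=\sqrt{\pi/2}$. Theorem~\ref{thm:universal} now gives the exact distortion.

As $x\to\infty$, the integral in \eqref{eq:g} is asymptotic to $2\int_0^\infty e^{-\sqrt{x^2+s^2}}ds=2xK_1(x)$, where $K_1(x)\sim\sqrt{\pi/(2x)}\,e^{-x}$ is the modified Bessel function. Hence $g(x)\sim x^{-1/2}$ and $\br{\mu_x}\sim\sqrt x$. This proves the stated asymptotics and the upper bound in the last claim.

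\paragraph{Step 2: An exchange identity.}
For $x>0$, define
\[
\eta_x(dt)=\big(\mu_x((0,t])-\mu_0((0,t])\big)\,\frac{dt}{t}.
\]
The likelihood ratio in \eqref{eq:mu} is strictly decreasing, so $\eta_x$ is a nonzero positive measure. It is finite, because $\mu_x((0,t])\le\sqrt t\,\br{\mu_x}$ and $\mu_0((t,\infty))\le1/t$. Integration by parts gives $\br{\eta_x}=2(\br{\mu_x}-\br{\mu_0})$ and
\[
\int t^{\mathrm i r}(\mu_x-\mu_0)(dt)=-\mathrm i r\int t^{\mathrm i r}\eta_x(dt)\qquad(r\in\R).
\]
These are Fourier transforms in the variable $\log t$, and they turn $\star$ into a product. Hence, for every $k>0$,
\begin{equation}\label{eq:exchange}
\eta_1\star(\mu_k-\mu_0)=\eta_k\star(\mu_1-\mu_0).
\end{equation}

\paragraph{Step 3: One boundary per labeler.}
Let $k=\beta/2\ge1$. A labeler with time scale $c$ uses the constant boundary $\sqrt c$ on all pairs. There are three groups.
\begin{itemize}[leftmargin=1.5em,itemsep=1pt]
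\item Group 1 has measure $\lambda_1=\eta_1\star\mu_1$. Its utilities are $u(a)=k/\sqrt c$ and $u(y)=0$.
\item Group 2 has measure $\lambda_2=\frac{2\tanh k}{\tanh1}\,\eta_1\star\mu_k$. Its utilities are $u(a)=0$ and $u(y)=\xi_y/\sqrt c$, with independent fair bits $\xi_y$.
\item Group 3 has measure $\lambda_3=8\,\eta_k\star\mu_1$. Its utilities are $u(x)=\xi_x/\sqrt c$, where $\xi_a$ is a fair bit and each other bit independently differs from $\xi_a$ with probability $\frac14$.
\end{itemize}
All groups satisfy \eqref{A1}, and the integrability conditions hold because all brackets are finite. On a pair $(a,y)$, the drift of group 3 is symmetric, so $\E[Z;S\in ds]$ equals
\[
\tanh(k)\,\lambda_1\star\mu_k-\tfrac12\tanh(1)\,\lambda_2\star\mu_1=0.
\]
This gives (H1).

Group 2 has nonzero drift with probability $\frac12$ on every pair. Group 3 has nonzero drift with probability $\frac14$ on pairs containing $a$ and $\frac38$ on the others. The measure of $S$ on a pair containing $a$, minus that on a pair without $a$, is therefore
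\[
\lambda_1\star(\mu_k-\mu_0)-\tfrac18\,\lambda_3\star(\mu_1-\mu_0).
\]
This vanishes by \eqref{eq:exchange}, which gives (H2). Finally,
\[
\frac{\AU(a)}{\AU(y)}\ge\frac{k\br{\eta_1}\br{\mu_1}}{\frac{\tanh k}{\tanh1}\br{\eta_1}\br{\mu_k}+4\br{\eta_k}\br{\mu_1}}=\Omega(\sqrt k),
\]
because $\br{\mu_k}$ and $\br{\eta_k}$ are $O(\sqrt k)$. Lemma~\ref{lem:hide} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

Fix a labeler with $\theta\ne0$. Let $V=\psi^\top\theta$, and let $G(V)\in[\Glo,\Ghi]$ be her gain at drift $V$, with $G(0)=\Ghi$. Rotation invariance of $Q^{-1/2}\psi$ gives $\E[\psi\mid V]=Q\theta\,V/\E[V^2]$. Conditionally on the labeler, we thus have
\[
\E\big[\psi Z/\sqrt S\big]=\E[\psi\,V G(V)]=\omega\,Q\theta,\qquad
\omega=\frac{\E[V^2G(V)]}{\E[V^2]}\in[\Glo,\Ghi].
\]
If $\theta=0$, the same identity holds with $\omega=\Ghi$. By the strong law of large numbers, $\widehat\theta_n\to Q^{-1}\E[\omega Q\theta]=\E[\omega\theta]$. For nonnegative utilities,
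\[
\Glo\,\AU(x)\le\phi(x)^\top\theta_\infty\le\Ghi\,\AU(x)\qquad\text{for all }x,
\]
which implies the last claim. \qed

\section{Additional Results and Discussion}\label{app:more}

\subsection{Other response-time weights}

Let $w:(0,\infty)\to(0,\infty)$ be continuous, with $\int w(ct)\,\mu_0(dt)<\infty$ for all $c>0$. Let $\cA_w$ be Nash learning with $z_iw(s_i)$ in place of $z_i/\sqrt{s_i}$.

\begin{proposition}[Uniqueness of the weight]
Over collapsing boundaries, $\dist(\cA_w)=D(\beta,\rho)$ if and only if $\sqrt t\,w(t)$ is constant. If $\inf_t\sqrt t\,w(t)=0$, then $\dist(\cA_w)=\infty$.
\end{proposition}

In particular, the weights $1$ and $1/t$ have infinite distortion. So does any exponentially decaying weight, such as that of \citet{echenique2026} for a fixed boundary value.

\begin{proof}
Put $\chi(t)=\sqrt t\,w(t)$ and $\bar\chi=\int\chi(t)\,t^{-1/2}\mu_0(dt)/\br{\mu_0}$. Take two alternatives $x$ and $y$, and two types of labelers.

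The first type has utilities $(v_1,0)$. She uses the deadline $s/(1+\rho)$, has $A=\rho s/(1+\rho)$, and has accuracy $\sigma(\beta)$. Her expected weighted vote is $v_1\Glo\,\chi(s)$. The second type has utilities $(0,v_2)$, constant boundary $1$, and $A=0$. By \eqref{eq:mu}, her expected weighted vote is $-v_2(\Ghi\,\bar\chi+o(1))$ as $v_2\downarrow0$.

Mix the types so that $y$ has an arbitrarily small positive expected margin. Then $\cA_w$ selects $y$ with probability tending to one, and $\AU(x)/\AU(y)$ is arbitrarily close to $D(\beta,\rho)\,\bar\chi/\chi(s)$. Hence
\[
\dist(\cA_w)\ge D(\beta,\rho)\,\bar\chi/\inf\chi.
\]
Since $\mu_0$ has full support, $\bar\chi>\inf\chi$ unless $\chi$ is constant. If $\chi$ is constant, Theorems~\ref{thm:upper} and~\ref{thm:lower} apply.
\end{proof}

\subsection{Growing boundaries}\label{app:growing}

The order $\sqrt\beta$ does not require monotone boundaries, but some restriction on their shape is necessary. The families $\cB_\gamma$ of Appendix~\ref{app:gain} are scale-invariant and allow growth up to $t^\gamma$. We assume that there is no non-decision time.

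\begin{proposition}
For $0\le\gamma<\frac12$, the optimal distortion over $\cB_\gamma$ is finite for every $\beta$ and is asymptotic to $C_\gamma\sqrt{2\beta}$ as $\beta\to\infty$. Over $\bigcup_{\gamma<1/2}\cB_\gamma$, it is infinite for every $\beta$.
\end{proposition}

\begin{proof}
We use Theorem~\ref{thm:universal}. For a fixed boundary, the Girsanov density tends to one as $v\downarrow0$, so the accuracy tends to $\frac12$ by Scheff\'e's lemma. Lemma~\ref{lem:upper} therefore gives $\Ghi_{\cB_\gamma}=C_\gamma$. Deadlines belong to $\cB_\gamma$, so $\Glo_{\cB_\gamma}\le\ell(\zeta_\beta)\sim1/\sqrt{2\beta}$. By the law of the iterated logarithm and monotone convergence, $C_\gamma\to\infty$ as $\gamma\uparrow\frac12$. This proves the last claim.

It remains to bound the gain from below. By scaling, take $v=1$. Write $b(t)=t^\gamma c(t)$, and define $r>0$ by $r^2=\inf\{t:b(t)\le t\}$. Then $c(t)\ge r^{2-2\gamma}$ for $t<r^2$, and $b(t)\le r\sqrt t$ for $t\ge r^2$.

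By \eqref{eq:accuracy}, stopping earlier can only increase the error probability, so $\Prob_1(Z=-1)\le\Prob_1(W_{T\wedge r^2}<0)$. On the latter event, either $T<r^2$ and $B_T\le-b(T)$, or $B_{r^2}<-r^2$. In both cases, $\sup_{s\le r^2}s^{-\gamma}|B_s|\ge r^{2-2\gamma}$. Hence
\[
\Prob_1(Z=-1)\le\Prob(H_\gamma\ge r).
\]
Together with \eqref{A1} and \eqref{eq:tis}, this gives $r\le r_\beta:=C_\gamma+\sqrt{2\log(1+e^\beta)}$.

We give two lower bounds on $G$ in terms of $r$. First, let $t_1=(r+\sqrt r)^2$. Then $\Prob_1(T\le t_1)\ge\Prob_1(W_{t_1}\ge r\sqrt{t_1})=\Phi(\sqrt r)$. By \eqref{eq:tilt},
\[
G\ge\frac{\E_1[Z;\,T\le t_1]}{\sqrt{t_1}}\ge\frac{\Phi(\sqrt r)-2\,\Prob(H_\gamma\ge r)}{r+\sqrt r}=\frac{1-o(1)}{r}\qquad(r\to\infty).
\]
Second, let $\bar r=\max\{r,1\}$ and $t_2=\inf\{t:b(t)\le\bar r\sqrt t\}$, so that $0<t_2\le r^2$. On the event $|W_{t_2}|\ge\bar r\sqrt{t_2}$, we have $T\le t_2$ and $|W_T|/\sqrt T\ge\bar r\ge1$. By \eqref{eq:tilt},
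\[
G\ge\E_0\big[e^{-T/2}\,|W_T|/\sqrt T\big]\ge2e^{-r^2/2}\,\Phi(-\bar r).
\]
The second bound is bounded away from zero when $r$ is bounded, so $\Glo_{\cB_\gamma}>0$ for every $\beta$. Combining the two bounds with $r\le r_\beta\sim\sqrt{2\beta}$ gives $\Glo_{\cB_\gamma}\ge(1-o(1))/\sqrt{2\beta}$.
\end{proof}

\end{document}
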